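\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsF}{\mathcal{F}_{d,n}^{\varepsilon}}
\newcommand{\F}{\mathcal{F}_{d,n}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}

\title{Large Deviations for the Paulsen Problem\\ at High Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For large $n$, a uniformly random $\eps$-nearly equal-norm Parseval frame of $n$ vectors in $\R^d$ is likely to lie within squared distance $O(\eps^2d)$ of an exact one, although squared distances of order $\eps d$ do occur. We determine how the probability decays between these two scales, assuming that $\eps$ is small and $n\ge Cd/\eps^2$. For $C\eps^2d\le t\le\eps$, the squared distance exceeds $t$ with probability $\Theta(\eps^2/t)^{n(d-1)/d}$. After that, the exponent is a staircase: if $t/\eps$ is fixed in $(2k-2,2k)$, where $k\le d/2$, and $\eps d$ is small, then the probability is $\Theta(\eps)^{nk(d-k)/d}$. We also show that the probabilistic Paulsen bound of Ballas, Karabatman, and Needham fails with probability $\exp(-\Theta(n(1+\eps d)\log\min\{d,1/\eps\}))$, where their estimate has exponent of order $n\eps^4/d^3$. The lower bounds come from random frames that nearly split into two orthogonal parts.
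\end{abstract}

\section{Introduction}

A frame is a spanning sequence $(x_i)_{i=1}^n$ in $\R^d$, used to represent a signal $v$ by the coefficients $\langle v,x_i\rangle$. It is \emph{Parseval} if $\sum_i x_ix_i^*=I_d$, and it is an \emph{equal-norm} Parseval frame if also $\|x_i\|^2=d/n$ for all $i$. Numerical and random constructions usually meet these conditions only up to a relative error $\eps$. The Paulsen problem asks for bounds on the squared distance $D$ from such an approximate frame to the nearest exact one.

Ballas, Karabatman, and Needham \cite{BKN} study this problem under the uniform measure $\nu$ on the set of all approximate frames. They prove in \cite[Theorem~4.3]{BKN} that
\begin{equation}\label{eq:BKN}
D\le(\sqrt{20}+\sqrt2)^2\eps^2d
\end{equation}
outside a set of measure at most about $2d\exp(-n\eps^4/(2d^3))$. This is informative once $n$ exceeds $2d^3\log(2d)/\eps^4$. They contrast it with highly structured examples, with $n=2d$, for which $D$ has order $\eps d$.

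The goal of this paper is to measure the set of hard frames. How small can the failure probability of \eqref{eq:BKN} be? More generally, what is $\nu(D>t)$ when $t$ lies between $\eps^2d$ and $\eps d$?

\subsection{Contributions and Outline}

All of our results assume that $d\ge2$, that $\eps$ is sufficiently small, and that $n\ge Cd/\eps^2$. For small $\eps$, this contains the range in which the estimate of \cite{BKN} is informative.

\smallskip
\noindent\textbf{Lower Bounds on the Tail.}
In Section~\ref{sec:lower}, we construct random frames that cluster around a $k$-dimensional subspace and its orthogonal complement, with slightly too many vectors in the first cluster. Put $\lambda=\max\{\eps,\eps^2/t\}$. Theorem~\ref{thm:lower} shows that, for $t\ge\eps^2d$,
\[
\nu(D>t)\ge(\lambda/C)^{nk(d-k)/d},\qquad k=\lceil(1+\eta)t/(2\eps)\rceil,
\]
as long as $k\le d/2$. Here $\eta>0$ is arbitrarily small, and the constants depend only on $\eta$.

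\smallskip
\noindent\textbf{Matching Upper Bounds.}
In Section~\ref{sec:upper}, we prove the reverse inequality for $C\eps^2d\le t\le2\eps\lfloor d/2\rfloor$, with $C\lambda$ in place of $\lambda/C$ and $1-\eta$ in place of $1+\eta$ (Theorem~\ref{thm:upper}). The tail vanishes just past this range. When $\eps d$ is small, the tail is therefore a power law up to $t=\eps$, after which its exponent jumps at $2\eps,4\eps,6\eps,\dots$ (Corollary~\ref{cor:shape}).

\smallskip
\noindent\textbf{Application to the Probabilistic Paulsen Bound.}
In Section~\ref{sec:application}, we show that the exponent $n\eps^4/d^3$ in the failure probability of \eqref{eq:BKN} can be improved to
\[
n(1+\eps d)\log\min\{d,1/\eps\},
\]
and no further, up to constant factors (Theorem~\ref{thm:failure}). We also show that, for fixed $d$ and away from the jumps, nearly all hard frames have the two-cluster form of our examples (Proposition~\ref{prop:structure}).

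\smallskip
Some relation between $n$ and $\eps$ is needed. If $d$ and $n$ are fixed and coprime, then $D=O_{d,n}(\eps^2)$ for every approximate frame \cite{BC}, so the staircase disappears as $\eps\to0$. We do not determine the tail for $n<Cd/\eps^2$.

\subsection{Related Work}

Worst-case bounds independent of $n$ were obtained by Kwok, Lau, Lee, and Ramachandran \cite{KLLR} and improved to $O(\eps d^2)$ by Hamilton and Moitra \cite{HM}. Ramachandran \cite{Ram} proved $O(\eps d)$ in a wide range of parameters, and Ramachandran and Lau \cite{RL} have announced it for all real frames. Mixon, Needham, and Shonkwiler \cite{MNS} recently proved the bound $3\eps d$ for complex frames. The linear order of the worst case is thus not the new point here, and we use none of these bounds.

Lower bounds of order $\eps$ go back to an example of Casazza, Fickus, and Mixon \cite{CFM}, who identified nearly orthogonally decomposable frames as the obstruction. Their example was developed in \cite{Ram,BKN,MNS}. We certify distance by comparing the energies of two off-diagonal blocks, as in \cite[Section~5]{MNS}. These works exhibit individual frames, whereas we need a family of nearly maximal volume.

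Kwok, Lau, and Ramachandran \cite{KLR} proved an $O(\eps^2d)$ bound for random equal-norm frames by establishing a spectral gap. This was refined in \cite{Ram}, using the expansion estimates of Franks and Moitra \cite{FM}. Our upper bound follows their principle that expansion controls distance. To find the exponents, however, we track expansion separately for subspaces of each dimension, much as average conductance is used for Markov chains \cite{LK}. We are not aware of an earlier quantitative lower bound for $\nu(D>t)$ in the range considered here.

\section{Lower Bounds on the Tail}\label{sec:lower}

In this section, we construct a large set of hard frames. We first fix notation.

\subsection{Frames, Measures, and Notation}

We identify a frame with the matrix $X\in\R^{n\times d}$ whose rows are the $x_i$, and write $S_X=\sum_ix_ix_i^*$. Let $\epsF$ be the set of all $X$ such that
\[
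\|S_X-I_d\|_\op\le\eps\qquad\text{and}\qquad(1-\eps)\frac dn\le\|x_i\|^2\le(1+\eps)\frac dn\quad\text{for all }i.
\]
Let $\F=\mathcal F_{d,n}^0$, let $\nu$ be normalized Lebesgue measure on $\epsF$, and set
\[
D(X)=\min_{Y\in\F}\|X-Y\|_\Fr^2,\qquad
\kappa(k)=\frac{k(d-k)}d,\qquad
\lambda(t)=\max\Bigl\{\eps,\frac{\eps^2}t\Bigr\}.
\]
Note that $k/2\le\kappa(k)\le k$ for $1\le k\le d/2$. The orthogonal projection onto $V$ is denoted by $P_V$.

We call $(d,n,\eps)$ \emph{$C$-admissible} if
\[
d\ge2,\qquad0<\eps\le1/C,\qquad n\ge Cd/\eps^2.
\]
In lemmas and proofs, we always assume admissibility with a constant that is sufficiently large in terms of the fixed parameters $\eta$, $\theta$, or $K$. Within estimates, $C$ and $c$ are positive absolute constants that may change from line to line, and subscripts indicate dependence on parameters.

The main result of this section is the following.

\begin{theorem}[Abundance of Hard Frames]\label{thm:lower}
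For every $\eta\in(0,1/2]$ there is $C=C(\eta)$ with the following property. Let $(d,n,\eps)$ be $C$-admissible, let $t\ge\eps^2d$, and suppose that $k=\lceil(1+\eta)t/(2\eps)\rceil$ is at most $d/2$. Then
\[
\nu(D>t)\ge\bigl(\lambda(t)/C\bigr)^{n\kappa(k)}.
\]
\end{theorem}

The exponent counts small coordinates. About $nk/d$ vectors will have $d-k$ small coordinates, and the others will have $k$. This makes about $2n\kappa(k)$ coordinates in all, and each costs a factor of order $\sqrt{\lambda(t)}$.

\subsection{Probabilistic Ingredients}

Write $x_i=\sqrt{\rho_i}\,z_i$, where $\|z_i\|^2=d/n$. Let $\sigma$ be the law of $X$ when the $\rho_i$ are uniform on $[1-\eps,1+\eps]$, the $z_i$ are uniform on their sphere, and all are independent.

\begin{lemma}\label{lem:compare}
For every measurable $E\subset\epsF$,
\[
e^{-2\eps nd}\sigma(E)\le\nu(E)\le2e^{2\eps nd}\sigma(E).
\]
\end{lemma}

\begin{proof}
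With respect to $\sigma$, Lebesgue measure on the product of shells has density proportional to $\prod_i\rho_i^{d/2-1}$. This varies by a factor of at most $((1+\eps)/(1-\eps))^{nd/2}\le e^{2\eps nd}$. It remains to see that $\sigma(\epsF)\ge1/2$. Under $\sigma$, the vectors $\sqrt n\,x_i$ are independent, centered, isotropic, and subgaussian with an absolute constant. Hence $\|S_X-I_d\|_\op\le C\sqrt{d/n}\le\eps$ with probability at least $1/2$, by \cite[Theorem~4.6.1]{Ver}.
\end{proof}

\begin{lemma}\label{lem:beta}
Let $u$ be a uniform unit vector in $\R^d$, let $P$ be an orthogonal projection of rank $l$, where $1\le l<d$, and let $\tau=\|Pu\|^2$.
\begin{enumerate}
\item[(a)] For $s\ge0$, we have $\E e^{-sd\tau}\le(1+2s)^{-l/2}$.
\item[(b)] The density $f$ of $\tau$ satisfies $yf(y)\ge(cyd/l)^{l/2}$ for $0<y\le l/(2d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=g/\|g\|$ with $g$ standard Gaussian. Since $\|g\|$ is independent of $u$, Jensen's inequality gives $\E e^{-sd\tau}\le\E e^{-s\|Pg\|^2}=(1+2s)^{-l/2}$.

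For (b), the variable $\tau$ has a beta distribution, so
\[
yf(y)=\frac{y^{l/2}(1-y)^{(d-l)/2-1}}{\mathrm B(l/2,(d-l)/2)}.
\]
The power of $1-y$ is at least $(1-y)^{d/2}\ge e^{-yd}\ge e^{-l/2}$. If $l\ge d/4$, the denominator is at most $\mathrm B(1/2,1/2)=\pi$. If $l<d/4$, then $(d-l)/2-1\ge d/8$, and the denominator is at most
\[
\int_0^\infty y^{l/2-1}e^{-yd/8}\,dy=\Gamma(l/2)(8/d)^{l/2}.
\]
In both cases it is at most $(Cl/d)^{l/2}$.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $V\subset\R^d$ have dimension $1\le k\le d/2$, and let $W=V^\perp$. Let $\xi_i\in V$ and $\zeta_i\in W$ be independent uniform unit vectors. Put $x_i=v_i\xi_i+w_i\zeta_i$, where the fixed scalars satisfy $v_i^2+w_i^2\le2d/n$ and $\sum_iv_i^2\le2k$. With probability at least $0.9$,
\[
\Bigl\|S_X-\frac{\sum_iv_i^2}{k}P_V-\frac{\sum_iw_i^2}{d-k}P_W\Bigr\|_\op\le C\sqrt{d/n}.
\]
\end{lemma}

\begin{proof}
We use the standard net argument \cite[Section~4.4]{Ver} on each block. Let $r=\sqrt{d/n}\le1$, and let $L$ be a large absolute constant. For a unit vector $e\in V$, the terms of $\sum_iv_i^2(\langle\xi_i,e\rangle^2-1/k)$ have subexponential norms at most $Cv_i^2/k$. Both the maximum of these norms and the sum of their squares are at most $Cr^2/k$. By Bernstein's inequality, the sum exceeds $Lr$ in absolute value with probability at most $2e^{-cLk}$. A $1/4$-net with at most $9^k$ points now controls the $V$ block. The same argument controls the $W$ block, since $\sum_iw_i^2\le2d\le4(d-k)$.

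For the off-diagonal block, condition on a choice of the $\xi_i$ for which the first estimate holds. Then $\|\sum_iv_i^2\xi_i\xi_i^*\|_\op\le C$. For unit vectors $e\in V$ and $e'\in W$, the sum $\sum_iv_iw_i\langle\xi_i,e\rangle\langle\zeta_i,e'\rangle$ is therefore centered and subgaussian, with squared subgaussian norm at most $Cr^2/d$. A union bound over at most $9^d$ pairs of net points completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Set $\lambda=\lambda(t)\in[\eps,1/2]$, $\theta=\eta/7$, and $\ell=\theta^2\lambda/4$. Fix a $k$-dimensional subspace $V$, and let $W=V^\perp$.

\smallskip
\noindent\emph{The construction.} Let
\[
m=\Bigl\lfloor\frac{nk}d\bigl(1+2(1-\theta)\eps\bigr)\Bigr\rfloor,\qquad
\Delta=\frac{md}n-k,\qquad s=\frac\Delta{2k},\qquad s'=\frac\Delta{2(d-k)}.
\]
Since $d/n\le\theta\eps$, we have $\Delta\ge(2-3\theta)\eps k$ and $0<s'\le s\le(1-\theta)\eps$. Define
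\[
M_1=\frac{md}n(1-s)=k(1+s-2s^2),\qquad
M_2=\frac{(n-m)d}n(1+s')=(d-k)(1-s'-2s'^2).
\]
As $\eps\le\theta/4$, both $M_1/k$ and $M_2/(d-k)$ are within $(1-\theta/2)\eps$ of $1$.

Put $\tau_i=\|P_Wx_i\|^2/\|x_i\|^2$ for $i\le m$, and $\tau_i=\|P_Vx_i\|^2/\|x_i\|^2$ for $i>m$. Under $\sigma$, the variables $\rho_i$, $\tau_i$ and the directions of $P_Vx_i$, $P_Wx_i$ are all independent. We define a new law $\sigma'$ by keeping this independence and the uniform directions, and making the following changes.
\begin{itemize}
\item $\rho_i$ is uniform on the interval of length $2\theta\eps$ centered at $1-s$ if $i\le m$, and at $1+s'$ if $i>m$. These intervals lie in $[1-\eps,1+\eps]$.
\item $\tau_i$ is uniform on $[p/2,3p/2]$, where $p=\ell k/M_1$ if $i\le m$, and $p=\ell k/M_2$ if $i>m$.
\end{itemize}

\noindent\emph{The cost of the change of measure.} Let $l=d-k$ for $i\le m$, and $l=k$ for $i>m$. In both cases, $\ell/4\le\tau_id/l\le1/2$ under $\sigma'$. By Lemma~\ref{lem:beta}(b), the new density of $\tau_i$ is at most $\frac32(c\ell)^{-l/2}$ times the old one. Hence
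\[
\frac{d\sigma'}{d\sigma}\le(2/\theta)^n(c\ell)^{-N},\qquad
N=\frac{m(d-k)+(n-m)k}2=n\kappa(k)(1+s-s').
\]
Since $0\le s-s'\le\eps$, $\lambda^\eps\ge\eps^\eps\ge1/2$, and $\kappa(k)\ge1/2$, we obtain
\begin{equation}\label{eq:density}
\frac{d\sigma'}{d\sigma}\le(c_\eta\lambda)^{-n\kappa(k)}.
\end{equation}

\noindent\emph{The frames are nearly Parseval.} Define
\[
L_1(X)=\sum_{i\le m}\|P_Wx_i\|^2,\qquad L_2(X)=\sum_{i>m}\|P_Vx_i\|^2.
\]
Under $\sigma'$, both have mean $\ell k$. Consequently, $\tr(P_VS_X)$ has mean $M_1$, and $\tr(P_WS_X)$ has mean $M_2$. Each of these four quantities is a sum of independent variables in $[0,2d/n]$. If its mean is $\mu$, its variance is thus at most $2\mu d/n$. By Chebyshev's inequality, with probability at least $0.9$, each of the four is within $10\sqrt{\mu d/n}$ of its own mean $\mu$.

This event depends only on the $\rho_i$ and $\tau_i$, so we may condition on them and apply Lemma~\ref{lem:blocks}. By admissibility, $\sqrt{d/n}/\eps$ is as small as we wish in terms of $\theta$. We obtain a set $E$ with $\sigma'(E)\ge1/2$ on which
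\begin{equation}\label{eq:good}
X\in\epsF,\qquad|L_1(X)-L_2(X)|\le\theta\eps k,\qquad L_1(X)+L_2(X)\le4\ell k=\theta^2\lambda k.
\end{equation}

\noindent\emph{The frames are far from $\F$.} Consider the quadratic form
\[
Q(X)=L_1(X)-L_2(X)=\sum_{i\le m}\|x_i\|^2-\tr(P_VS_X).
\]
It equals $\Delta$ at every point of $\F$. Suppose that $X\in E$, $Y\in\F$, and $\|Y-X\|_\Fr^2\le t$. Expanding $Q$ about $X$ and using \eqref{eq:good} gives
\begin{align*}
(2-4\theta)\eps k\le Q(Y)-Q(X)
&\le2\sqrt{L_1(X)+L_2(X)}\,\|Y-X\|_\Fr+\|Y-X\|_\Fr^2\\
&\le2\theta\sqrt{\lambda kt}+t.
\end{align*}
Now $t\le2\eps k/(1+\eta)$ and $\lambda t=\max\{\eps t,\eps^2\}\le2\eps^2k$. It follows that $2-\eta=2-7\theta\le2/(1+\eta)$, which is false for $0<\eta\le1/2$. Thus $D>t$ on $E$.

Finally, Lemma~\ref{lem:compare} and \eqref{eq:density} give $\nu(E)\ge\frac12e^{-2\eps nd}(c_\eta\lambda)^{n\kappa(k)}$. Since $\kappa(k)\ge t/(4\eps)\ge\eps d/4$, the first two factors can be absorbed into the constant.
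\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We now show that the construction above has the right exponent.

\begin{theorem}[Rarity of Hard Frames]\label{thm:upper}
For every $\eta\in(0,1/2]$ there is $C=C(\eta)$ with the following property. Let $(d,n,\eps)$ be $C$-admissible, let $C\eps^2d\le t\le2\eps\lfloor d/2\rfloor$, and put $k=\lceil(1-\eta)t/(2\eps)\rceil$. Then
\[
\nu(D>t)\le\bigl(C\lambda(t)\bigr)^{n\kappa(k)}.
\]
Moreover, $\nu\bigl(D>2(1+\eta)\eps\lfloor d/2\rfloor\bigr)=0$ for every $C$-admissible triple.
\end{theorem}

\begin{corollary}\label{cor:shape}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, if $(d,n,\eps)$ is $C$-admissible and $C\eps^2d\le t\le\eps$, then
\[
\Bigl(\frac{\eps^2}{Ct}\Bigr)^{n(d-1)/d}\le\nu(D>t)\le\Bigl(\frac{C\eps^2}t\Bigr)^{n(d-1)/d}.
\]
\item[(b)] Let $k\ge1$ be an integer and let $r\in(2k-2,2k)$. There is $C=C(r)$ such that, if $(d,n,\eps)$ is $C$-admissible, $d\ge2k$, and $\eps d\le1/C$, then
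\[
(\eps/C)^{nk(d-k)/d}\le\nu(D>r\eps)\le(C\eps)^{nk(d-k)/d}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}. For (a), take $\eta=1/2$. For (b), choose $\eta$ so that both $(1-\eta)r/2$ and $(1+\eta)r/2$ lie in $(k-1,k)$.
\end{proof}

The proof of Theorem~\ref{thm:upper} has two parts. We first bound $D$ in terms of how nearly the frame splits along subspaces of each dimension. We then estimate the probability of each such splitting.

\subsection{Geometric Ingredients}

As in \cite{BKN}, we replace $X\in\epsF$ by its radial projection $Z=(z_i)$. It satisfies
\begin{equation}\label{eq:radial}
\tr S_Z=d,\qquad\|S_Z-I_d\|_\op\le\delta:=\frac{2\eps}{1-\eps},\qquad\sqrt{D(X)}\le\sqrt{D(Z)}+\eps\sqrt d.
\end{equation}
Indeed, $S_X/(1+\eps)\preceq S_Z\preceq S_X/(1-\eps)$ and $|\sqrt{\rho_i}-1|\le\eps$. For $\nu$-almost every $X$, any $d$ of the $z_i$ are linearly independent. We assume this from now on.

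For a symmetric $d\times d$ matrix $M$, define
\begin{align*}
\En(M)&=\sum_i\min_{\beta\in\R}\|Mz_i-\beta z_i\|^2=\sum_i\Bigl(\|Mz_i\|^2-\frac{\langle Mz_i,z_i\rangle^2}{\|z_i\|^2}\Bigr),\\
\Psi(M)&=\tr\bigl(M(S_Z-I_d)\bigr)-\tfrac13\En(M).
\end{align*}
Neither changes when a multiple of $I_d$ is added to $M$. The next proof uses a Lagrangian relaxation and then repairs a few vectors, in the spirit of the Shapley--Folkman lemma.

\begin{proposition}\label{prop:dual}
There is a positive semidefinite matrix $B$, with smallest eigenvalue $0$ and $\|B\|_\op\le\sqrt{1+\delta}$, such that
\[
D(Z)\le\Psi(B)+4d^2/n.
\]
\end{proposition}

\begin{proof}
Let $Y$ maximize $\langle Z,Y\rangle=\sum_i\langle z_i,y_i\rangle$ subject to $S_Y\preceq I_d$ and $\|y_i\|^2\le d/n$ for all $i$. This problem is convex, and $Y=0$ is strictly feasible. The Karush--Kuhn--Tucker conditions give $\alpha_i\ge0$ and $B\succeq0$ with
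\[
z_i=\alpha_iy_i+By_i,\qquad\alpha_i(d/n-\|y_i\|^2)=0,\qquad B(I_d-S_Y)=0.
\]
If $B$ is invertible, then $S_Y=I_d$, and taking traces shows that $\|y_i\|^2=d/n$ for all $i$. We may then subtract the least eigenvalue from $B$ and add it to each $\alpha_i$. Thus we can assume, in suitable orthonormal coordinates, that $B$ is diagonal with entries $b_1\ge\dots\ge b_d=0$. Put $\phi_{ij}=\alpha_i+b_j$, so that $z_{ij}=\phi_{ij}y_{ij}$.

If $\alpha_i>0$, then $\|y_i\|=\|z_i\|\ge\alpha_i\|y_i\|$, so $\alpha_i\le1$. If $b_1>0$, then $\sum_iy_{i1}^2=1$, so $b_1^2\le\sum_iz_{i1}^2\le1+\delta$. In particular, $0\le\phi_{ij}\le3$.

Complementary slackness gives $\sum_{i,j}\phi_{ij}y_{ij}^2=\frac dn\sum_i\alpha_i+\tr B$. Also, $\sum_{i,j}\phi_{ij}z_{ij}^2=\frac dn\sum_i\alpha_i+\tr(BS_Z)$ and $\sum_{i,j}z_{ij}^2=d$. Therefore
\[
\tr\bigl(B(S_Z-I_d)\bigr)=\sum_{i,j}(\phi_{ij}^3-\phi_{ij})y_{ij}^2,\qquad
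2d-2\langle Z,Y\rangle=2\sum_{i,j}(\phi_{ij}^2-\phi_{ij})y_{ij}^2.
\]
The first expression exceeds the second by
\[
\sum_{i,j}\phi_{ij}(\phi_{ij}-1)^2y_{ij}^2\ge\frac13\sum_{i,j}(b_j+\alpha_i-1)^2z_{ij}^2\ge\frac13\En(B).
\]
Hence $2d-2\langle Z,Y\rangle\le\Psi(B)$.

It remains to turn $Y$ into an exact frame. If $\|y_i\|^2<d/n$, then $\alpha_i=0$, and so $z_{id}=0$. At most $d-1$ of the $z_i$ lie in this hyperplane. Choose a set $G$ of $d$ indices containing all such $i$. The matrix $H=I_d-\sum_{i\notin G}y_iy_i^*$ is positive semidefinite and has trace $d^2/n$. By the Schur--Horn theorem, there is an orthonormal basis $(f_i)_{i\in G}$ with $\langle Hf_i,f_i\rangle=d/n$ for all $i\in G$. Replacing $y_i$ by $H^{1/2}f_i$ for $i\in G$ produces $Y'\in\F$. Each replacement changes $\langle z_i,y_i\rangle$ by at most $2d/n$, so
\[
\|Z-Y'\|_\Fr^2=2d-2\langle Z,Y'\rangle\le\Psi(B)+4d^2/n.\qedhere
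\]
\end{proof}

We next split this matrix $B$ along its eigenvalue gaps. For $1\le j<d$, let $\gamma_j=b_j-b_{j+1}$, let $P_j$ project onto the first $j$ coordinates, and let $j^*=\min\{j,d-j\}$. For $J\subset\{1,\dots,d-1\}$, put $B_J=\sum_{j\in J}\gamma_jP_j$. The full index set gives $B$. To measure how nearly the frame splits, define
\[
h(p,q)=\min_{V,W}\sum_i\min\{\|P_Vz_i\|^2,\|P_Wz_i\|^2\},
\]
where $V$ and $W$ range over mutually orthogonal subspaces of dimensions $p$ and $q$.

\begin{lemma}\label{lem:gaps}
\leavevmode
\begin{enumerate}
\item[(a)] If $J$ and $J'$ are disjoint, then $\Psi(B_{J\cup J'})\le\Psi(B_J)+\Psi(B_{J'})$.
\item[(b)] If $a\ge0$ and $j^*\le a$ for all $j\in J$, then $\Psi(B_J)\le a\delta\sqrt{1+\delta}$.
\item[(c)] If $1\le p\le p'\le d/2$ are integers and $p\le j^*\le p'$ for all $j\in J$, then
\[
\Psi(B_J)\le\frac{6\delta^2p'^2}{h(p,d-p')}.
\]
\end{enumerate}
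\end{lemma}

\begin{proof}
For $j\le l$, the bilinear form associated with $\En$ takes the value
\[
\sum_i\|P_jz_i\|^2\bigl(1-\|P_lz_i\|^2/\|z_i\|^2\bigr)\ge0
\]
on $(P_j,P_l)$. This proves (a). Since $S_Z-I_d$ is traceless, $\tr(P_j(S_Z-I_d))\le\delta j^*$. Together with $\sum_j\gamma_j\le\sqrt{1+\delta}$, this proves (b).

For (c), first suppose that $J\subset[p,p']$, and let $\gamma=\sum_{j\in J}\gamma_j$. Then $B_J$ acts as $\gamma$ on the first $p$ coordinates and as $0$ on the last $d-p'$. Every $\beta\in\R$ is at distance at least $\gamma/2$ from one of these two values. Hence $\En(B_J)\ge\gamma^2h/4$, where $h=h(p,d-p')$, and
\[
\Psi(B_J)\le\delta p'\gamma-\gamma^2h/12\le3\delta^2p'^2/h.
\]
The case $J\subset[d-p',d-p]$ is symmetric. A general $J$ is a disjoint union of two such sets, so (a) applies.
\end{proof}

\subsection{Analytic Ingredients}

Most vectors of a nearly split frame are almost orthogonal to one of two subspaces. The Parseval condition limits how many can be of each kind, and this determines the exponent in the next estimate.

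\begin{lemma}\label{lem:smallball}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $1\le p\le p'\le\min\{2p,d/2\}$ be integers, let $q=d-p'$, and let $\eps\le\ell\le1$. Then
\[
\nu\bigl(h(p,q)\le\ell p\bigr)\le2e^{2\eps nd}(C_0\ell)^{npq/d}.
\]
\end{lemma}

\begin{proof}
The projections of rank $j$ have a $\sqrt\ell$-net in operator norm with at most $(5/\sqrt\ell)^{jd}$ elements. This follows from the volumetric bound for a $(\sqrt\ell/2)$-net of the $d\times j$ matrices with orthonormal columns.

Suppose that $X\in\epsF$ and that $V,W$ witness $h(p,q)\le\ell p$. Approximate $P_V$ and $I_d-P_W$ by net elements $P_{V'}$ and $I_d-P_{W'}$. There are at most $(5/\sqrt\eps)^{3pd}\le e^{np}$ possible pairs $(V',W')$. Each approximation error $H$ has rank at most $4p$ and norm at most $\sqrt\ell$, so $\sum_i\|Hz_i\|^2\le8\ell p$. Let $G$ be the set of $i$ with $\|P_Wz_i\|\le\|P_Vz_i\|$. Then
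\begin{equation}\label{eq:leak}
U:=\sum_{i\in G}\|P_{W'}z_i\|^2+\sum_{i\notin G}\|P_{V'}z_i\|^2\le2(\ell p+16\ell p)=34\ell p.
\end{equation}
Taking the trace of $S_Z$ on $V'$ and on $W'$ gives
\[
(1-\delta)p\le|G|\frac dn+34\ell p,\qquad(1-\delta)q\le(n-|G|)\frac dn+34\ell p.
\]
Since $\delta\le4\ell$ and $p\le q$, it follows that
\begin{equation}\label{eq:count}
N:=\frac{|G|q+(n-|G|)p}2\ge(1-38\ell)\frac{npq}d.
\end{equation}

Now fix $V'$, $W'$, and a set $G$ satisfying \eqref{eq:count}. Under $\sigma$, Lemma~\ref{lem:beta}(a) with $s=1/(2\ell)$ gives $\E e^{-nU/(2\ell)}\le\ell^N$. By Markov's inequality and $\ell^{-\ell}\le e^{1/e}$, the event \eqref{eq:leak} has probability at most
\[
e^{17np}\ell^N\le e^{17np}(e^{38/e}\ell)^{npq/d}.
\]
Sum over the at most $2^ne^{np}$ choices of $(V',W',G)$. As $q\ge d/2$, every factor of the form $C^{np}$ can be absorbed into $C_0^{npq/d}$. Lemma~\ref{lem:compare} completes the proof.
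\end{proof}

Splitting off a larger subspace is less likely, so we can demand a better bound on $h$ as $p$ grows. This keeps the constants in the next lemma independent of $d$.

\begin{lemma}\label{lem:scales}
Let $\eta\in(0,1/2]$, $0<T\le\lfloor d/2\rfloor$, $0<A\le d/2$, and $C_0\eps\le\omega\le1$. Put $k=\lceil(1-\eta)T\rceil$ and $J=\{j:j^*\le A\}$. Outside a set of $\nu$-measure at most $e^{3\eps nd}\omega^{n\kappa(k)}$,
\[
\Psi(B_J)\le(1-\eta/2)T\delta\sqrt{1+\delta}+C_\eta\eps^2\Bigl(\frac k\omega+A\Bigr).
\]
\end{lemma}

\begin{proof}
Let $a=\lceil(1-\eta/2)T\rceil\ge k$ and $\theta=\eta^2/16$. By Lemma~\ref{lem:gaps}(b), the indices with $j^*<a$ contribute at most the first term. Divide the integers in $[a,A]$, if there are any, into consecutive intervals $[p,p']$, where $p'=\min\{p+\lfloor\theta p\rfloor,\lfloor A\rfloor\}$. For each interval, put
\[
q=d-p',\qquad s_p=\frac{k(d-k)}{pq}.
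\]

We claim that $s_p\le\min\{1,2k/p\}$. The second bound follows from $q\ge d/2$. If $\theta p<1$, then $q=d-p$, and the first follows from $k\le p\le d/2$. If $\theta p\ge1$, then
\[
k\le(1-\eta)T+1\le(1-\eta/2)p+\theta p\le(1-\eta/4)p.
\]
Thus $p(d-p)-k(d-k)=(p-k)(d-p-k)\ge(p-k)^2\ge\theta p^2$. Since $pq\ge p(d-p)-\theta p^2$, the claim follows.

Apply Lemma~\ref{lem:smallball} to each interval, with $\ell=\omega^{s_p}/C_0\in[\eps,1]$. There are at most $d/2$ intervals, and $d\le e^{\eps nd}$. Hence, outside a set of the stated measure, $h(p,q)>p\,\omega^{s_p}/C_0$ for all of them. By Lemma~\ref{lem:gaps}(a) and (c), their total contribution is then at most $C\eps^2\sum_pp\,\omega^{-s_p}$, where $p$ runs over the left endpoints.

We now use the inequality
\[
y^s\le3+2s^2y\qquad(y\ge1,\ 0<s\le1).
\]
It is clear if $s\log y\le1$. Otherwise, the log-convex function $s\mapsto y^s/s^2$ is bounded on $[1/\log y,1]$ by the larger of its endpoint values $e\log^2y$ and $y$, and both are at most $2y$. We obtain $p\,\omega^{-s_p}\le3p+8k^2/(p\omega)$. The left endpoints lie in $[k,A]$, and consecutive ones have ratio at least $1+\theta$. Therefore $\sum_pp\le2A/\theta$ and $\sum_p1/p\le2/(\theta k)$, which gives the second term.
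\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Write $\lambda=\lambda(t)$, and let $L\ge C_0$ be a constant to be chosen in terms of $\eta$. We may assume that $L\lambda\le1$, since otherwise the tail bound is trivial for $C\ge L$. Apply Lemma~\ref{lem:scales} with $T=t/(2\eps)$, $A=d/2$, and $\omega=L\lambda$. Then $B_J=B$. The definition of $\lambda$ gives
\[
\frac{\eps^2k}\omega\le\frac{\eps^2+\eps t/2}{L\lambda}\le\frac{2t}L.
\]
Admissibility gives $4d^2/n\le\eps^2d$ and $\delta\sqrt{1+\delta}\le2\eps(1+3\eps)$. By Proposition~\ref{prop:dual}, outside a set of measure at most $e^{3\eps nd}(L\lambda)^{n\kappa(k)}$,
\[
D(Z)\le(1+3\eps)(1-\eta/2)t+C_\eta(t/L+\eps^2d).
\]
Choose first $L$, and then the constant in the theorem, large enough that the right side is at most $(1-\eta/4)t$ and that $\eps\sqrt d\le\eta\sqrt t/8$. Then $D(X)\le t$ by \eqref{eq:radial}. Since $\kappa(k)\ge t/(8\eps)\ge\eps d$, the exceptional set has measure at most $(e^3L\lambda)^{n\kappa(k)}$.

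For the last assertion, Proposition~\ref{prop:dual} and Lemma~\ref{lem:gaps}(b) give, almost surely,
\[
D(Z)\le2\eps(1+3\eps)\lfloor d/2\rfloor+\eps^2d.
\]
By \eqref{eq:radial}, $D(X)\le(1+O(\sqrt\eps))\,2\eps\lfloor d/2\rfloor$, with an absolute implied constant.
\end{proof}

\section{Application to the Probabilistic Paulsen Bound}\label{sec:application}

Theorem~\ref{thm:upper} requires $t/(\eps^2d)$ to exceed an unspecified constant. In this section, we treat the constant $(\sqrt{20}+\sqrt2)^2\approx34.6$ that appears in \eqref{eq:BKN}.

\begin{theorem}[Optimal Failure Probability]\label{thm:failure}
For every $K\ge25$ there is $C=C(K)$ such that, if $(d,n,\eps)$ is $C$-admissible, then
\[
e^{-CR}\le\nu(D>K\eps^2d)\le e^{-R/C},\qquad\text{where}\quad R=n(1+\eps d)\log\min\{d,1/\eps\}.
\]
\end{theorem}

In particular, for admissible parameters with $\eps d\le1$, the bound \eqref{eq:BKN} fails with probability $d^{-\Theta(n)}$, whatever the value of $\eps$.

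\subsection{Proof of Theorem~\ref{thm:failure}}

We need an estimate with an explicit constant for the gaps in the middle of the spectrum of $B$.

\begin{lemma}\label{lem:bulk}
Let $\theta\in(0,1)$. With $\sigma$-probability at least $1-e^{-c_\theta nd}$, every traceless symmetric matrix $M$ with $\|M\|_\Fr^2\ge\theta d\|M\|_\op^2$ satisfies $\En(M)\ge\|M\|_\Fr^2/4$.
\end{lemma}

\begin{proof}
The logarithmic Sobolev inequality on spheres and its tensorization \cite[Chapter~5]{Led} give
\[
\sigma(|F-\E F|\ge u)\le2e^{-cnu^2}
\]
for every function $F(Z)$ that is $1$-Lipschitz in the Frobenius norm.

Fix a traceless symmetric $M$ with $\|M\|_\op\le1$, and put $F_M=\sqrt{\En(M)}$. The map $z\mapsto Mz-\langle Mz,z\rangle z/\|z\|^2$ is $4$-Lipschitz on the sphere, so $F_M$ is $4$-Lipschitz in $Z$. In particular, its variance is at most $C/n$. For a uniform unit vector $v$, we have $\E\langle Mv,v\rangle^2=2\|M\|_\Fr^2/(d(d+2))$. Hence
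\[
\E F_M^2=\frac d{d+2}\|M\|_\Fr^2\ge\frac12\|M\|_\Fr^2,\qquad\E F_M\ge\frac{\|M\|_\Fr}{\sqrt2}-\frac C{\sqrt n}.
\]

Let $s=\sqrt\theta/20$, and take an $s$-net of these matrices in operator norm, with at most $(3/s)^{d^2}$ elements. Since $n/d$ is large in terms of $\theta$, a union bound shows that $F_M\ge\|M\|_\Fr/\sqrt2-2s\sqrt d$ throughout the net, with probability at least $1-e^{-c_\theta nd}$. Both $F_M$ and $\|M\|_\Fr$ are seminorms in $M$ bounded by $\sqrt d\,\|M\|_\op$. By approximation and homogeneity,
\[
F_M\ge\|M\|_\Fr/\sqrt2-4s\sqrt d\,\|M\|_\op
\]
for every traceless symmetric $M$. Under the stated hypothesis, the right side is at least $(1/\sqrt2-1/5)\|M\|_\Fr\ge\|M\|_\Fr/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Put $\lambda_0=\max\{\eps,1/d\}\le1/2$, so that $R=n(1+\eps d)\log(1/\lambda_0)$. For the lower bound, apply Theorem~\ref{thm:lower} with $\eta=1/2$ and $t=K\eps^2d$. The resulting $k$ is at most $d/2$ for small $\eps$. Moreover, $\kappa(k)\le1+K\eps d$ and $\lambda(t)\ge\lambda_0/K$. This gives the bound $e^{-C_KR}$.

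For the upper bound, we may take $K=25$. Let $\theta$ be a small absolute constant, assume that $\eps\le\theta$, and split the gaps into
\[
J=\{j:j^*\le\theta d\},\qquad J'=\{j:j^*>\theta d\}.
\]

The largest and smallest eigenvalues of $B_{J'}$ both have multiplicity at least $\theta d$. Its traceless part $M$ therefore satisfies the hypothesis of Lemma~\ref{lem:bulk}. On the event in that lemma,
\[
\Psi(B_{J'})=\Psi(M)\le\delta\sqrt d\,\|M\|_\Fr-\|M\|_\Fr^2/12\le3\delta^2d\le\tfrac{25}2\eps^2d.
\]
By Lemma~\ref{lem:compare}, the exceptional set has $\nu$-measure at most $2e^{2\eps nd-c_\theta nd}$. This is at most $e^{-c_\theta R/4}$, because $\eps$ is small and $R\le n(\log d+\eps d\log(1/\eps))\le2nd$.

If $\theta d<1$, then $J$ is empty. Otherwise $\lambda_0\le\theta$, and we apply Lemma~\ref{lem:scales} with $\eta=1/2$, $T=\eps d$, $A=\theta d$, and $\omega=\sqrt{\lambda_0}\ge C_0\eps$. Here $k=\lceil\eps d/2\rceil\le2\lambda_0d$, so $k/\omega+A\le3\sqrt\theta\,d$. For $\theta$ small enough, we obtain $\Psi(B_J)\le2\eps^2d$. Since $\kappa(k)\ge(1+\eps d)/6$, the exceptional set has measure at most
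\[
e^{3\eps nd-R/12}\le e^{-R/24},
\]
provided that $\log(1/\theta)\ge72$.

Outside these two sets, Proposition~\ref{prop:dual} and Lemma~\ref{lem:gaps}(a) give $D(Z)\le16\eps^2d$. Then \eqref{eq:radial} gives $D(X)\le25\eps^2d$. Since $R\ge n\log2$ is large, the two exceptional measures sum to at most $e^{-cR}$.
\end{proof}

\subsection{On the Structure of Hard Frames}

Because the two tail bounds have the same exponent, we can also describe a typical hard frame.

\begin{proposition}\label{prop:structure}
For every $d\ge2$ and $\eta\in(0,1/2]$ there is $C=C(d,\eta)$ with the following property. Let $(d,n,\eps)$ be $C$-admissible, let $t\ge C\eps^2d$, and suppose that
\[
\lceil(1-\eta)t/(2\eps)\rceil=\lceil(1+\eta)t/(2\eps)\rceil=k\le d/2.
\]
Conditionally on $D>t$, with $\nu$-probability at least $1-2^{-n}$ there is a $k$-dimensional subspace $V$ such that
\[
\sum_i\min\{\|P_Vx_i\|^2,\|P_{V^\perp}x_i\|^2\}\le C\lambda(t).
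\]
\end{proposition}

\begin{proof}
Let $L$ be large in terms of $d$ and $\eta$. By increasing the constant in the statement, we can make $\lambda=\lambda(t)$ as small as we wish in terms of $d$, $\eta$, and $L$. For integers $k<p\le d/2$, we have $\kappa(p)\ge\kappa(k)+1/d$. Lemma~\ref{lem:smallball} and Theorem~\ref{thm:lower} thus give
\[
\frac{\nu\bigl(h(p,d-p)\le L\lambda p\text{ for some }k<p\le d/2\bigr)}{\nu(D>t)}\le\bigl(C_{d,\eta,L}\,\lambda^{1/d}\bigr)^n\le2^{-n}.
\]

Suppose that $D(X)>t$ and that the event in the numerator fails. By \eqref{eq:radial} and Proposition~\ref{prop:dual}, $\Psi(B)\ge(1-\eta/4)t$. We now apply Lemma~\ref{lem:gaps}. The gaps with $j^*<k$ contribute at most $(1+3\eps)(1-\eta)t\le(1-3\eta/4)t$. Those with $j^*>k$ contribute at most $6\delta^2d^2/(L\lambda)\le\eta t/4$. The gaps with $j^*=k$ must supply the rest, so
\[
\frac{6\delta^2k^2}{h(k,d-k)}\ge\frac{\eta t}4.
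\]
Thus $h(k,d-k)\le C_{d,\eta}\,\eps^2/t\le C_{d,\eta}\lambda$. Passing from the $z_i$ to the $x_i$ costs a factor of at most $1+\eps$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKN} S.~A. Ballas, F.~Karabatman, and T.~Needham. Geometric perspective on concentration phenomena in frame theory. arXiv:2605.03867, 2026.

\bibitem{BC} B.~G. Bodmann and P.~G. Casazza. The road to equal-norm Parseval frames. \emph{J. Funct. Anal.} 258:397--420, 2010.

\bibitem{CFM} P.~G. Casazza, M.~Fickus, and D.~G. Mixon. Auto-tuning unit norm frames. \emph{Appl. Comput. Harmon. Anal.} 32:1--15, 2012.

\bibitem{FM} C.~Franks and A.~Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. In \emph{Proc. COLT}, 2020.

\bibitem{HM} L.~Hamilton and A.~Moitra. The Paulsen problem made simple. \emph{Israel J. Math.} 246:299--313, 2021.

\bibitem{KLLR} T.~C. Kwok, L.~C. Lau, Y.~T. Lee, and A.~Ramachandran. The Paulsen problem, continuous operator scaling, and smoothed analysis. In \emph{Proc. STOC}, 182--189, 2018.

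\bibitem{KLR} T.~C. Kwok, L.~C. Lau, and A.~Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213, 2019.

\bibitem{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{LK} L.~Lov\'asz and R.~Kannan. Faster mixing via average conductance. In \emph{Proc. STOC}, 1999.

\bibitem{MNS} D.~G. Mixon, T.~Needham, and C.~Shonkwiler. Optimal bounds for the complex Paulsen problem. arXiv:2612.11269, 2026.

\bibitem{Ram} A.~Ramachandran. \emph{Geodesic Convex Analysis of Group Scaling for the Paulsen Problem and the Tensor Normal Model}. PhD thesis, University of Waterloo, 2021.

\bibitem{RL} A.~Ramachandran and L.~C. Lau. Optimal bounds for Tyler's M-estimator for elliptical distributions. In \emph{Proc. ALT}, PMLR 313, 2026.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

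\end{thebibliography}

\end{document}
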